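# Exact parameter conditions for a regularized viscosity gradient-projection scheme with arbitrarily varying metrics in finite dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian proved that a gradient-projection scheme with a viscosity term of weight $\theta_n$ and a Tikhonov term of weight $\alpha_n$ converges to the minimizer selected by a $\rho$-contraction. We study a one-projection form of this scheme in which every step uses its own metric $D_n$. The only restriction is $mI\le D_n\le MI$, where $L/2<m<M$ and the gradient is $L$-Lipschitz. Put $\delta=(M-m)/(M+m)$.

In every finite dimension at least two, and for $\rho^2+\delta^2<1$, we characterize the nonnegative null sequences $\theta_n,\alpha_n$ for which every bounded orbit of every consistent problem converges to the selected minimizer. All nonincreasing nonsummable weights with $\alpha_n=o(\theta_n)$ qualify, but bounded variation cannot replace monotonicity. If $\rho^2+\delta^2>1$, no null sequences qualify. A restart rule removes the boundedness assumption. In infinite dimension the criterion is not sufficient, and we prove strong convergence under stronger hypotheses. We apply the results to the split feasibility problem.

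**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** gradient-projection algorithm; variable metric; regularization; viscosity approximation; variational inequality; split feasibility problem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ be a convex function with an $L$-Lipschitz gradient. Suppose that the set $S$ of minimizers of $f$ over $C$ is nonempty. A $\rho$-contraction $h:C\to H$ selects one minimizer, namely the solution $x^*=P_Sh(x^*)$ of

$$x^*\in S,\qquad \langle (I-h)x^*,z-x^*\rangle\ge0\quad\forall z\in S.\tag{1}$$

Building on Moudafi [1] and Xu [2], Tian [3, Theorem 3.2] considered the iteration
$$x_{n+1}=P_C[\theta_nh(x_n)+(1-\theta_n)T_nx_n],$$
where $T_n$ is a nonexpansive relaxation of $P_C(I-\gamma(\nabla f+\alpha_nI))$ and $0<\gamma<2/L$. Tian obtained $x_n\to x^*$ under the conditions

$$\theta_n\to0,\quad \alpha_n=o(\theta_n),\quad \sum\theta_n=\infty,\quad \sum|\theta_{n+1}-\theta_n|<\infty,\quad \sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{2}$$

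For a fixed metric, much more is now known. Halpern's iteration for an averaged mapping needs no variation condition [4]. General strongly convex regularizers are treated in [5], and selection can be combined with acceleration [6].

Scaled and quasi-Newton methods change the metric at every step. The standard convergence theorems for their iterates impose a summability condition on the change of metric [7, 8] or assume a Kurdyka–Łojasiewicz inequality [9]. They do not select a prescribed minimizer.

The purpose of this paper is to determine when Tian's conclusion survives arbitrary changes of metric within bounds $L/2<m<M$. Let $\delta=(M-m)/(M+m)$. For $2\le\dim H<\infty$ and $\rho^2+\delta^2<1$, Theorem 3.1 gives necessary and sufficient conditions on nonnegative null sequences $\theta_n,\alpha_n$ for all bounded orbits of all problems to converge to $x^*$. The conditions depend neither on the dimension nor on $L,m,M,\rho$. The decisive one limits how often $\theta_n$ crosses a level, up to a small $\ell^1$ error. For $\rho^2+\delta^2>1$ no null sequences work. To our knowledge, both the criterion and the threshold are new.

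We also remove the boundedness assumption by restarts, and we show that the criterion is not sufficient in infinite dimension. Theorem 3.2 covers arbitrary Hilbert spaces when $\alpha_n=o(\theta_n)$, under a smaller bound on $\rho$ and a restriction on the decay of $\theta_n$. Both extra restrictions disappear when $m=M$. We do not obtain an exact criterion in infinite dimension.

Several ingredients have precedents. The averaged support function in Proposition 3.2 adapts the mean-width method for steepest descent curves [10, 11]. The induction on active normals in Proposition 3.4 resembles that of Bernard and El Kharroubi [12] for oblique reflection. Passing to limit curves is the differential inclusion method of [13], and the restarts are the expanding truncations of [14].

## 2 Preliminaries

Throughout, $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $S\ne\emptyset$, and $h:C\to H$ is a $\rho$-contraction with $0\le\rho<1$. We normalize $\min_Cf=0$. We fix $0<L/2<m\le M$ and put

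$$F=I-h,\qquad \sigma=m-\frac L2,\qquad \bar m=\frac{M+m}2,\qquad\delta=\frac{M-m}{M+m}.$$

A *metric* is a self-adjoint operator $D$ with $mI\le D\le MI$. We write $P_C^D$ for the projection onto $C$ in the inner product $\langle D\cdot,\cdot\rangle$.

**Definition 2.1** A finite real sequence *crosses* the level $a$ at a step if $a$ lies strictly between the two terms of that step. It *has at most $N$ crossings* if no level is crossed more than $N$ times.

The levels crossed more than $N$ times form an open set. Hence finitely many levels may be ignored in checking this property, and the property passes to subsequences.

**Lemma 2.1** [15, Theorem 18.15] *For $x,y\in H$,*
$$\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2.$$
*In particular, $\nabla f$ is constant on $S$.*

**Lemma 2.2** (Minkowski–Radon; see [16]) *Let $U\subset\mathbb R^k$ be finite and nonempty, and let $\bar u$ be the centroid of its convex hull, taken in its affine hull. For every $v$,*
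$$\langle\bar u,v\rangle\ge\tfrac1{k+1}\max_{u\in U}\langle u,v\rangle+\tfrac k{k+1}\min_{u\in U}\langle u,v\rangle .$$

**Lemma 2.3** *If $\|g-\bar md\|\le\delta\bar m\|d\|$, then $Dd=g$ for some metric $D$.*

*Proof* Write $g-\bar md=t\bar mRd$ with $0\le t\le\delta$ and $R$ a self-adjoint isometry (a reflection or the identity). Take $D=\bar m(I+tR)$. □

**Lemma 2.4** *For $g,e,v,w\in H$,*
$$\langle g-e,v+w\rangle+\|w\|^2\ge\tfrac12\big(\|v\|^2+\|w\|^2-\|g-v-e\|^2\big).$$

*Proof* The difference of the two sides is $\frac12\|g-e+w\|^2$. □

**Lemma 2.5** ([17], applied to positive parts) *If $Z_{n+1}\le(1-\gamma_n)Z_n+\gamma_n\varepsilon_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\varepsilon_n\le0$, then $\limsup Z_n\le0$.*

## 3 Main results

Let $\theta_n,\alpha_n\ge0$ tend to zero. For arbitrary metrics $D_n$, consider

$$x_{n+1}=P_C^{D_n}\Big[x_n-D_n^{-1}\big(\nabla f(x_n)+\alpha_nx_n+\theta_n(x_n-h(x_n))\big)\Big].\tag{3}$$

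An *orbit* is a sequence generated by (3) from any starting index and any starting point in $C$.

For $C=H$, Tian's iteration has the form (3), with scalar $D_n$ and rescaled weights. For general $C$, scheme (3) uses one projection instead of two. The viscosity term has to be scaled together with the gradient. Otherwise, already for $C=H$, a fixed metric $D$ and a constant $h$, one obtains Halpern's iteration in the metric $D$, whose limit is $P^D_Sh$.

A *window* is a finite interval of integers $J=[p,q)$ with $\sum_J\theta_n\le1$. We write $J\to\infty$ if $p\to\infty$. Put

$$E_N(J)=\inf\Big\{\sum_{n\in J}|\theta_n-\vartheta_n|:\ (\vartheta_n)_{n\in J}\text{ has at most }N\text{ crossings}\Big\}.$$

Our conditions are:

- **(C1)** $\sum\theta_n=\infty$;
- **(C2)** $\sum_J\alpha_n\to0$ as the window $J\to\infty$;
- **(C3)** $\sup_JE_N(J)\to0$ as $N\to\infty$, the supremum being over all windows.

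Under (C1), only finitely many windows start before a given index. Hence (C3) holds if $\theta_n$ is monotone, or differs from a monotone sequence by $o(\theta_n)$ plus a summable sequence. Likewise, (C2) holds if $\alpha_n$ is $o(\theta_n)$ plus a summable sequence.

Along an orbit we write
$$d_n=x_{n+1}-x_n,\qquad b_n=\alpha_nx_n+\theta_nFx_n,\qquad \xi_n=D_nd_n+b_n,\qquad f_n=f(x_n),$$
$$\beta_n=f_{n+1}-f_n-\langle\nabla f(x_n),d_n\rangle,\qquad\Delta_n=\langle\xi_n,d_n\rangle-\beta_n.$$

**Proposition 3.1** (i) *We have $\Delta_n\ge\sigma\|d_n\|^2-\|b_n\|\|d_n\|$ and*
$$f(z)\ge f_{n+1}+\Delta_n-\langle\xi_n,z-x_n\rangle\quad\forall z\in C.\tag{4}$$

(ii) *Given a bounded set $B\subset C$ and $\varepsilon>0$, there are $n_0,n_1$ such that every orbit piece $x_p,\dots,x_q$ in $B$ with $p\ge n_0$ satisfies $f_n\le\varepsilon$ for $p+n_1\le n\le q$.*

*Proof* (i) Lemma 2.1 gives the first inequality. The projection in (3) satisfies $\langle\nabla f(x_n)+\xi_n,z-x_{n+1}\rangle\ge0$. Combining this with $f(z)\ge f_n+\langle\nabla f(x_n),z-x_n\rangle$ gives (4).

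(ii) On $B$ we have $b_n\to0$ uniformly, and (4) at $z=x^*$ gives $f_{n+1}\le K(\|d_n\|+\|b_n\|)$ for a constant $K$. For large $n$, the inequality $f_{n+1}>\varepsilon$ therefore forces $\|d_n\|\ge\varepsilon/(2K)$. Then (4) at $z=x_n$ gives $f_{n+1}\le f_n-\sigma\varepsilon^2/(8K^2)$. Since $f$ is bounded on $B$, the claim follows. □

### 3.1 Three geometric estimates

For points $z_0,z_1,\dots$ in $\mathbb R^k$, let $\ell[i,j]=\sum_{i\le l<j}\|z_{l+1}-z_l\|$, and let $\ell$ denote the total length.

**Proposition 3.2** *For $k\ge0$ and $\varepsilon>0$ there is $K=K(k,\varepsilon)$ with the following property. Let*
$$c_{ij}=\langle u_i,z_j\rangle+a_i-y_j\qquad(0\le i,j\le n),$$
*where $u_i,z_j\in\mathbb R^k$, $\|u_i\|\le1$ and $a_i,y_j\in\mathbb R$. Suppose that $c_{ij}\le0$ for $i<j$, and that $c_{ij}\le\zeta$ for all $i,j$, where $\zeta\geq0$. Then $\sum_ic_{ii}\le\varepsilon\ell+K\zeta$.*

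*Proof* We use induction on $k$. For $k=0$ we have $\sum c_{ii}=c_{n0}+\sum_{i<n}c_{i,i+1}\le\zeta$.

Let $k\ge1$. Put
$$K'=K(k-1,\varepsilon/3),\qquad\omega=\frac{\varepsilon}{6K'},\qquad s=\min\Big\{\frac1{12},\frac{\varepsilon}{18(K'+1)}\Big\}.$$
Normalize volume so that the unit ball $\mathbb B$ has volume one. Choose $v\in(0,1)$ so small that, for every convex set of volume less than $4^kv$ and every point of it, the set lies within distance $\omega$ of a hyperplane through that point. This is possible because otherwise a successive choice of vertices gives a simplex of Euclidean volume at least $\omega^k/k!$ in the set.

Deleting indices does not increase $\ell$, so we may assume that all $c_{ii}>0$. Put $g_j(u)=\langle u,z_j\rangle-y_j$ and
$$\psi_i=\max\Big\{\max_{j\ge i}g_j,\ \max_{j<i}(g_j-\zeta)\Big\}\qquad(0\le i\le n+1).$$
These convex functions decrease with $i$. Moreover, $\psi_0-\psi_{n+1}=\zeta$, and $\psi_j(u_i)\le-a_i$ for $j>i$.

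(1°) We divide the indices into consecutive blocks. Suppose a block starts at $p$. The convex sets
$$U(r)=\{u\in\mathbb B:\psi_p(u)-g_p(u)\le r\},\qquad r\ge0,$$
contain $u_p$. Let $r$ be the least nonnegative number with $\operatorname{vol}U(r)\ge v$. Write $\zeta_{pq}=\max_{p\le i,j\le q}c_{ij}$. End the block at the first $q\ge p$ for which one of the following holds:

- (a) $\zeta_{pq}>r$;
- (b) $q<n$ and $\ell[p,q+1]>r$;
- (c) $q=n$.

In all cases $\ell[p,q]\le r$.

(2°) We bound the trace on the block. Suppose first that $q>p$, so that $0<\zeta_{p,q-1}\le r$. For $p\le i<q$ we have $\psi_p(u_i)+a_i\le r$. For $p<i<q$ we also have
$$c_{ip}=c_{ii}+c_{pp}-c_{pi}+\langle u_i-u_p,z_p-z_i\rangle\ge-2r.$$
Hence $u_i\in U(3r)$ for $p\le i<q$. Since $\frac34u_p+\frac14U(3r)\subset U(3r/4)$, the volume of $U(3r)$ is less than $4^kv$. So there is a unit vector $e$ such that $\nu_i=\langle u_i-u_p,e\rangle$ satisfies $|\nu_i|\le\omega$ for these $i$.

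For $p\le i,j<q$ put
$$\tilde c_{ij}=c_{ij}-\nu_i\langle e,z_j-z_i\rangle-\omega\big(\ell[0,j]-\ell[0,i]\big).$$
This array has the required form in $e^\perp$, with the projections of $u_i$ and $z_j$ as its vectors. It has the same diagonal as $(c_{ij})$, is nonpositive above the diagonal, and is bounded above by $\zeta_{pq}+2\omega\ell[p,q]$. The induction hypothesis and $c_{qq}\le\zeta_{pq}$ give
$$\sum_{i=p}^qc_{ii}\le\tfrac23\varepsilon\,\ell[p,q]+(K'+1)\zeta_{pq}.\tag{5}$$
This also holds if $q=p$.

(3°) We bound $\zeta_{pq}$. Choose $i,j$ in the block with $c_{ij}=\zeta_{pq}$. For $u'\in U(r)$,
$$g_j(u')-g_p(u')=c_{ij}-c_{ip}+\langle u'-u_i,z_j-z_p\rangle\ge-2r.$$
At $u=(1-s)u_i+su'$, convexity therefore gives
$$\psi_p(u)-\psi_{q+1}(u)\ge g_j(u)+(1-s)a_i-s\big(g_p(u')+r\big)\ge\tfrac12\zeta_{pq}-3sr.$$
These points $u$ fill a volume of at least $s^kv$. With $\Psi=\int_{\mathbb B}(\psi_p-\psi_{q+1})$ we obtain
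$$\zeta_{pq}\le6sr+2\Psi/(s^kv).$$

In case (a) this gives $\zeta_{pq}\le4\Psi/(s^kv)$. In case (b) we use $r\le\ell[p,q+1]$. Case (c) occurs once, and there we use $\zeta_{pq}\le\zeta$. The numbers $\Psi$ sum to $\zeta$ over the blocks. Summing (5) proves the claim with $K=(K'+1)(1+4/(s^kv))$. □

**Proposition 3.3** *Let $\Phi_\lambda$, $\lambda>0$, be convex $1$-Lipschitz functions on $\mathbb R^k$, nonincreasing in $\lambda$. Suppose that $\lambda_0,\dots,\lambda_{n-1}$ has at most $N$ crossings, and that $0\le\Phi_\lambda(z_j)\le\zeta$ for all $\lambda$ and $0\le j\le n$. Then for every $\varepsilon>0$,*
$$\sum_{i<n}\big[\Phi_{\lambda_i}(z_i)-\Phi_{\lambda_i}(z_{i+1})\big]\le\varepsilon\ell+K(k,N,\varepsilon)\,\zeta .$$

*Proof* The sum is at most $\zeta+\sum_{0<i<n}|\Phi_{\lambda_i}(z_i)-\Phi_{\lambda_{i-1}}(z_i)|$. Call an interval between neighbouring elements of the set $\{\lambda_i\}$ a *gap*. Delete constant steps and subdivide the others, repeating the point $z_i$, so that each step traverses one gap. Each gap is traversed at most $N$ times. A *chain* is a set of steps with distinct gaps. Its *cost* is the length of the polygon through its points, taken in the order of the gaps.

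Suppose a chain has gaps $[\lambda_i^-,\lambda_i^+]$ in decreasing order, with points $y_i$. Let $P_i$ be an affine minorant of $\Phi_{\lambda_i^-}$ that is exact at $y_i$. Proposition 3.2 applies to $c_{ij}=P_i(y_j)-\Phi_{\lambda_j^+}(y_j)$. It bounds the contribution of the chain by $\varepsilon'\cdot\text{cost}+K(k,\varepsilon')\zeta$, for any $\varepsilon'>0$. It thus suffices to partition the steps into at most $c_N$ chains, each of cost at most $c_N\ell$, with $c_N$ depending only on $N$.

We do this by induction, starting with $c_0=0$. Split the sequence at a maximum and reverse the first part. Each part now starts at its maximum. In such a part, the steps that reach a new minimum form a chain of cost at most $\ell$. The other steps form maximal consecutive blocks, whose minima decrease with time. Every gap of a block has already been traversed by the first chain, so each block has at most $N-1$ crossings.

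The ranges of the blocks are intervals that cover each gap at most $N$ times. We can therefore colour the blocks with $N$ colours so that blocks of one colour share no gap. Blocks of one colour then occur in decreasing order of their ranges. Partition each block by the induction hypothesis, and unite the $j$th chains of all blocks of one colour. The union is a chain of cost at most $c_{N-1}\ell+2\ell$. Hence $c_N=2+2Nc_{N-1}$ works. □

The last estimate controls oblique descent that is interrupted by arbitrary steps.

**Proposition 3.4** *Let $0<c\le1$, let $z_0,\dots,z_n\in\mathbb R^k$, and let $a_0,\dots,a_n$ be real numbers with $a_0=\min_ja_j$. Some steps $z_l\to z_{l+1}$ are declared free, and their total length is $\mu$. Suppose that for every other step there is an affine function $P_l$ with*
$$\|\nabla P_l\|\le1,\qquad P_l(z_l)\ge c\|z_{l+1}-z_l\|,\qquad P_l(z_j)\le0\ \text{ whenever }a_j\le a_{l+1}.$$
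*Then $\ell\le K\mu$, where $K$ depends only on $k$ and $c$.*

*Proof* Put $P_l=0$ for free steps, and let $\mu[i,j]$ be the free length between $z_i$ and $z_j$.

(1°) In an interval $[i,j]$, *keep* some steps $l_0<\dots<l_{s-1}$ whose terminal values $a_{l_r+1}$ decrease. Let $\nu$ be the length of the steps in $[i,j]$ that are free or not kept. Let $\pi$ be the maximum of $0$ and the numbers $P_{l_r}(z_i)$. We claim that
$$\ell[i,j]\le K_*(\nu+\pi),\qquad K_*=K_*(k,c)\ge1.\tag{6}$$

Translate so that $z_i=0$. Put $y_0=0$ and $y_{r+1}=z_{l_r+1}$. Let $e_r$ be the length of the path from $y_r$ to $y_{r+1}$, and $\nu_r$ the part of it counted in $\nu$. Then $P_{l_r}(y_r)\ge ce_r-2\nu_r$, and $P_{l_r}(y_t)\le0$ for $t>r$. Take any $R_0>\nu+\pi$, put $R_{r+1}=R_r+e_r$, and define
$$c_{rt}=\Big\langle\nabla P_{l_r},\frac{y_t}{R_t}\Big\rangle+\frac{P_{l_r}(0)-\pi}{R_r}+\frac\pi{R_t}\qquad(0\le r,t<s).$$

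All entries are at most $2$. For $t\ge r$ we have $c_{rt}\le P_{l_r}(y_t)/R_t$, with equality for $t=r$. The polygon through the points $y_r/R_r$ has length at most $2\Sigma$, where $\Sigma=\sum e_r/R_r$. Proposition 3.2 with $\varepsilon=c/4$ yields
$$c\Sigma-2\le c\Sigma/2+2K(k,c/4).$$
So $\Sigma$ is bounded in terms of $k$ and $c$. Since $\ell[i,j]\le R_s\le R_0\exp\Sigma$, estimate (6) follows.

(2°) Put $\omega=1/(3(k+1)K_*)$ and fix a finite $\omega$-net in the unit ball. Label each nonfree step by a net point within $\omega$ of $\nabla P_l$. We use induction on the number of labels used. With no labels, $\ell=\mu$. Now let $U\neq\emptyset$ be the set of labels used, and let $K'\ge1$ be a constant valid for paths with fewer labels.

Scan the path from $i=0$ until $n$ is reached. At the current index $i$, let $j$ be maximal with $a_i=\min_{i\le l\le j}a_l$.

- If $\ell[i,j']>K'\mu[i,j']$ for some $j'\in(i,j]$, take the least such $j'$. *Mark* $i$, skip $[i,j']$, and continue at $j'$.
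- Otherwise skip $[i,j]$. If $j<n$, keep the step $j\to j+1$ and continue at $j+1$.

In the first case the last step $l=j'-1$ is not free, and
$$c\|z_{l+1}-z_l\|\le P_l(z_l)-P_l(z_i)\le\ell[i,l]\le K'\mu[i,l].$$
So the total length $\nu$ of skipped or free steps satisfies $\nu\le(1+1/c)K'\mu$.

By the induction hypothesis, the block $[i,j']$ of a marked index uses every label in $U$. If $a_t\le a_i$, then $P_l(z_t)\le0\le P_l(z_l)$ for all steps of that block. Therefore
$$\langle u,z_i-z_t\rangle\ge-\ell[i,j']-\omega\|z_i-z_t\|\qquad(u\in U,\ a_t\le a_i).\tag{7}$$

(3°) If $0$ is not marked, then $\ell\le K'\mu$. Otherwise the marked indices cut the path into segments. In each segment the kept steps have decreasing terminal values, so (6) applies.

Let $i<t$ be consecutive marked indices. Let $\ell',\nu',\pi'$ be the quantities in (6) for $[i,t]$, put $v=z_i-z_t$, and let $\bar u$ be as in Lemma 2.2. We claim that
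$$\langle\bar u,v\rangle\ge2\omega\ell'-2K_*\nu'.\tag{8}$$

If $\pi'=0$, this follows from $\|v\|\le\ell'\le K_*\nu'$. If $\pi'=P_l(z_i)>0$ for a kept step $l$, then $a_i>a_{l+1}\ge a_t$, because $z_t$ is the end of the last kept step. Hence
$$\langle\nabla P_l,v\rangle\ge\pi'\ge\ell'/K_*-\nu'.$$
Lemma 2.2 and (7) now give $\langle\bar u,v\rangle\ge\ell'/((k+1)K_*)-\nu'-\omega\ell'$, which implies (8).

Let $i^*$ be the last marked index. Sum (8), and apply (7) at $i^*$ with $t=0$:
$$2\omega\ell[0,i^*]-2K_*\nu\le\langle\bar u,z_0-z_{i^*}\rangle\le\nu+\omega\ell[0,i^*].$$
Thus $\ell[0,i^*]\le3K_*\nu/\omega$. Since $P_l(z_0)\le0$ for all $l$, estimate (6) gives $\ell[i^*,n]\le K_*(\nu+\ell[0,i^*])$. This completes the induction, which has finitely many stages because the net is finite. □

### 3.2 Convergence of the scheme in finite dimension

In this subsection $\dim H<\infty$ and $m<M$. A *late family* is a sequence of orbit pieces $x_p,\dots,x_q$ of one problem with three properties: all pieces lie in one bounded set, the intervals $J=[p,q)$ are windows with $J\to\infty$, and $\max_{p\le n\le q}f_n\to0$. By compactness,
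$$\zeta:=\max_{p\le n\le q}\operatorname{dist}(x_n,S)\to0.$$
The symbol $o(1)$ refers to the limit along the family.

**Proposition 3.5** *Assume* (C2) *and* (C3)*. For each piece of a late family there are numbers $\vartheta_n>0$, $n\in J$, and a set $J'\subset J$ such that*
$$\sum_J|\theta_n-\vartheta_n|+\sum_{J\setminus J'}(\|d_n\|+\vartheta_n)=o(1),\qquad\sum_{J'}W_n\le o(1),\tag{9}$$
*where $W_n=(\langle D_nd_n,d_n\rangle-\beta_n)/\vartheta_n+\langle Fx_n,d_n\rangle$. Moreover,*
$$\sum_J\|d_n\|\le K_0\sum_J\theta_n+o(1),\tag{10}$$
*where $K_0$ depends only on the problem and the bounded set.*

*Proof* Let $\Gamma>0$ bound $\|x\|$ and $\|Fx\|$ on the bounded set. With $K_0=(\Gamma+1)^2/(4\sigma)$,
$$W_n\ge\sigma\|d_n\|^2/\vartheta_n-\Gamma\|d_n\|\ge\|d_n\|-K_0\vartheta_n.\tag{11}$$
So (10) follows from (9). By a diagonal argument, it suffices to obtain (9) eventually with $O(1/G)$ in place of $o(1)$, for each large fixed $G\ge4\Gamma/\sigma$.

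(1°) Take $(\vartheta_n)_{n\in J}$ with at most $N$ crossings. Replacing it by its maximum with a tiny positive constant, we may assume $\vartheta_n>0$. Put
$$\eta_n=|\theta_n-\vartheta_n|+\alpha_n,\qquad\eta=\sum_J\eta_n,\qquad s_n=\max\{\vartheta_n,\eta_n,\|d_n\|/G\}.$$
Then $\|b_n\|\le2\Gamma s_n\le\sigma Gs_n/2$ and $\|\xi_n\|\le2MGs_n$.

Call $n$ *slow* if $s_n=\vartheta_n$, *fast* if it is not slow and $s_n=\|d_n\|/G$, and *free* otherwise. Let $J'$ be the set of slow indices. The free steps have total length at most $G\eta$. A fast step satisfies $\Delta_n\ge\frac\sigma2\|d_n\|^2$. By (4), the function
$$P_n(z)=\frac{\Delta_n-\langle\xi_n,z-x_n\rangle}{2M\|d_n\|}\tag{12}$$
then has the properties required in Proposition 3.4, with $a_j=f_j$ and $c=\sigma/(4M)$.

Define
$$\lambda_p=s_p,\qquad\lambda_n=\max\{\vartheta_n,\min\{\lambda_{n-1},s_n\}\}.$$
Then $\vartheta_n\le\lambda_n\le s_n$, and $\lambda_n$ lies between $\lambda_{n-1}$ and $\vartheta_n$. Between two successive crossings of a generic level by $\lambda$ there is therefore a crossing by $\vartheta$. So $\lambda$ has at most $N+1$ crossings.

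Call $n$ *regular* if $\lambda_n=s_n$. The index $p$ and all slow indices are regular. At every other index, $\lambda_n\ge\lambda_{n-1}$ unless that index is regular too.

(2°) Put
$$\Phi_\lambda(x)=\inf_{z\in C}\{f(z)/\lambda+2MG\|x-z\|\}.$$
These functions are convex, $2MG$-Lipschitz and nonincreasing in $\lambda$, and $0\le\Phi_\lambda\le2MG\operatorname{dist}(\cdot,S)$.

Let $i$ be regular, and let $i'$ be the next regular index, or $q$ if there is none. Below, $K_G$ denotes constants independent of $N$ and of the piece. We claim that
$$\Phi_{\lambda_i}(x_i)-\Phi_{\lambda_i}(x_{i'})\ge\frac{\Delta_i}{\lambda_i}+\frac{\sigma G}2\ell[i+1,i']-K_G\,\mu[i+1,i'].\tag{13}$$

Let $i+1=j_0<\dots<j_t\le i'$ be the indices at which $f_n$ reaches successive strict record minima on $[i+1,i']$. By (4) and $\|\xi_i\|\le2MG\lambda_i$,
$$\Phi_{\lambda_i}(x_i)\ge(f_{i+1}+\Delta_i)/\lambda_i .$$
By definition,
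$$\Phi_{\lambda_i}(x_{i'})\le f_{j_t}/\lambda_i+2MG\,\ell[j_t,i'].$$

No step between $i+1$ and $i'$ is slow. Proposition 3.4 therefore bounds the length of each interval $[j_r,j_{r+1}-1]$, and of $[j_t,i']$, by a constant times its free length. If the remaining step $n=j_{r+1}-1$ is fast, (4) gives
$$f_{j_r}-f_{j_{r+1}}\ge\|d_n\|\big(\tfrac\sigma2\|d_n\|-2M\ell[j_r,n]\big).$$
The left side is positive and $\|d_n\|\ge G\lambda_i$, so the first factor on the right may be replaced by $G\lambda_i$. If that step is free, we use only $f_{j_r}-f_{j_{r+1}}>0$. Summing over $r$ proves (13).

(3°) For a regular index $i$, the quotient $\Delta_i/\lambda_i$ is at least

- $W_i-\Gamma G\eta_i$ if $i$ is slow;
- $\frac{\sigma G}2\|d_i\|$ if $i$ is fast;
- $-2\Gamma\|d_i\|$ if $i$ is free.

Sum (13), and apply Proposition 3.3 to $\Phi_\lambda/(2MG)$ along the regular indices. With $\ell'=\sum_{J\setminus J'}\|d_n\|$ we get
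$$\sum_{J'}W_n+\frac{\sigma G}2\ell'\le G^{-2}\ell[p,q]+K_{G,N}\,\zeta+K_G\eta,$$
where we may take $K_G\ge1$.

By (C2) and (C3), we can choose $N$ and $\vartheta$ so that eventually $K_G\eta\le1/G$. Then $\sum_J\vartheta_n\le2$ and $\ell[p,q]\le2G+\ell'$. Since $\zeta\to0$, eventually
$$\sum_{J'}W_n+(\sigma G/2-1)\ell'\le4/G.$$
By (11), the first sum is at least $-2K_0$. So $\ell'=O(1/G)$ and $\sum_{J'}W_n\le4/G$. Finally, $\vartheta_n\le\eta_n+\|d_n\|/G$ for $n\notin J'$. □

Put $\pi(x)=\langle Fx^*,x-x^*\rangle$ and $V(x)=\pi(x)+\frac12\|x-x^*\|^2$. By (1), $\pi\ge0$ on $S$.

**Proposition 3.6** *Assume* (C2), (C3) *and $\chi:=1-\rho^2-\delta^2>0$. Along every late family,*
$$V(x_q)\le\exp\Big(-\frac\chi{\bar m}\sum_J\theta_n\Big)V(x_p)+o(1).$$

*Proof* It suffices to argue along subsequences, so assume that $\sum_J\theta_n\to T$. For $0\le\tau\le T$, let $n(\tau)$ be the largest $n\in[p,q]$ with $\sum_{p\le j<n}\theta_j\le\tau$.

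Subpieces of a late family again form a late family, so (10) holds uniformly over subwindows. Since $\theta_n\to0$, the Arzelà–Ascoli argument gives a subsequence along which
$$x_{n(\tau)}\to X(\tau),\qquad\sum_{p\le n<n(\tau)}D_nd_n\to Y(\tau)$$
uniformly. Here $X:[0,T]\to S$ and $Y$ are Lipschitz, $x_p\to X(0)$, and $x_q\to X(T)$.

Fix $\tau\in(0,T)$ at which $X$ and $Y$ are differentiable. Put $x=X(\tau)$, $v=X'(\tau)$ and $g=Y'(\tau)$. In the next two steps we sum over $J_t=[n(\tau),n(\tau+t))$, pass to the limit along the family, divide by $t$, and let $t\downarrow0$. Under this operation the sums of $\theta_n,d_n,D_nd_n,b_n$ become $1,v,g,Fx$. Replacing $x_n$ by $x$ in the products below causes an error $O(t^2)$, by (10).

(1°) For $z\in S$, (4) gives $\langle\xi_n,z-x_n\rangle\ge-\|b_n\|\|d_n\|$, and the sum of the right sides is $o(1)$. Hence
$$\langle g+Fx,z-x\rangle\ge0\quad\forall z\in S,\qquad\langle g+Fx,v\rangle=0.\tag{14}$$
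The equality follows from the inequality by taking $z=X(\tau\pm t)$.

(2°) Put $u_n=\nabla f(x_{n+1})-\nabla f(x_n)$, and take $\vartheta_n$ and $J_t'$ from Proposition 3.5 applied to $J_t$. By Lemma 2.1 and $L/2<m$,
$$\beta_n\le\langle u_n,d_n\rangle-\tfrac1{2L}\|u_n\|^2\le m\|d_n-\vartheta_nv\|^2+\vartheta_n\langle u_n,v\rangle.$$
For any $y\in H$ we have $\langle(D_n-mI)(d_n-\vartheta_ny),d_n-\vartheta_ny\rangle\ge0$. These two facts give
$$W_n\ge2\langle(D_n-mI)d_n,y\rangle-\vartheta_n(M-m)\|y\|^2+2m\langle d_n,v\rangle-m\vartheta_n\|v\|^2-\langle u_n,v\rangle+\langle Fx_n,d_n\rangle.$$

The sum of $u_n$ over $J_t$ telescopes, and it is $o(1)$ because $\nabla f$ is constant on $S$. By (9) and $\|u_n\|\le L\|d_n\|$, the indices outside $J'_t$ contribute $o(1)$ to the sum of each term on the right. So (9) and (14) yield
$$0\ge2\langle g-mv,y\rangle-(M-m)\|y\|^2-\langle g-mv,v\rangle.$$
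Taking $y=(g-mv)/(M-m)$ gives $\|g-mv\|^2\le(M-m)\langle g-mv,v\rangle$. Equivalently,
$$\|g-\bar mv\|\le\delta\bar m\|v\|.\tag{15}$$

(3°) Put $w=x-x^*$ and $e=h(x)-h(x^*)$, so that $\nabla V(x)=Fx+e$. By (14), with $z=x^*$,
$$(V\circ X)'(\tau)=\langle e-g,v\rangle,\qquad\pi(x)+\|w\|^2\le\langle e-g,w\rangle.$$
By (15) and the Cauchy–Schwarz inequality,
$$\|g-\bar mv-e\|^2\le(\delta^2+\rho^2)(\|\bar mv\|^2+\|w\|^2).$$
Lemma 2.4 now gives
$$\bar m\,(V\circ X)'(\tau)\le-\pi(x)-\tfrac\chi2\|w\|^2\le-\chi V(x).$$
This holds for almost every $\tau$, and integration proves the claim. □

**Theorem 3.1** *Let $2\le\dim H<\infty$, $0<L/2<m<M$ and $0\le\rho<1$. Call nonnegative null sequences $\{\theta_n\},\{\alpha_n\}$ universal if, for all $C,f,h$ as in Section 2 and all metrics $D_n$, every bounded orbit of* (3) *converges to the solution $x^*$ of* (1).

(a) *If $\rho^2+\delta^2<1$, the sequences are universal if and only if* (C1), (C2) *and* (C3) *hold.*

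(b) *If $\rho^2+\delta^2>1$, no sequences are universal. The same is true if $\rho^2+\delta^2=1$ and $\alpha_n\equiv0$.*

*In each of these cases of failure there is a counterexample in which $C$ is a compact subset of a plane.*

*Proof* (1°) *Sufficiency.* Along a bounded orbit, $f_n\to0$ by Proposition 3.1. By (C1), we can divide its tail into consecutive windows with $\frac12\le\sum_J\theta_n\le1$. Proposition 3.6 gives $\limsup V(x_n)\le0$, first along the endpoints of these windows and then, using subwindows, along all indices. Every cluster point $x$ thus lies in $S$ and satisfies $\frac12\|x-x^*\|^2\le V(x)\le0$.

The examples in the remaining steps lie in $\mathbb R^2$ and start at a sufficiently large index. They embed in $H$ by taking $D_n=\bar mI$ on the orthogonal complement.

(2°) *Necessity of* (C1) *and* (C2). On the segment $C=[0,1]$ take $f=0$, $h\equiv1$ and $D_n=mI$. Then $x^*=1$ and
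$$m(x_{n+1}-x_n)=\theta_n(1-x_n)-\alpha_nx_n.$$
If $\sum\theta_n<\infty$, an orbit started at $0$ late enough stays below $\frac12$. If $x_n\to1$, summing over windows gives (C2).

(3°) *Necessity of* (C3). Suppose that (C1) and (C2) hold but (C3) fails. Then there are $\varepsilon>0$ and windows $J_j\to\infty$ with $E_{2^j}(J_j)\ge\varepsilon$. For $a\ge0$ put
$$\psi(a)=\frac{2a}L+\sum_{j\ge1}2^{-j}\sum_{n\in J_j}\min\{\theta_n,a\},$$
and extend $\psi$ as an odd function. It is increasing and locally absolutely continuous, with $\psi'\ge2/L$. Let $\varphi(0)=0$ and $\varphi'=\psi^{-1}$. Take
$$C=[0,1]^2,\qquad f(s,y)=\varphi(y),\qquad h\equiv(0,1),$$
so that $x^*=(0,0)$. Starting in $C$, define $x_n=(s_n,y_n)$ by
$$\bar m(y_{n+1}-y_n)=\theta_n-\varphi'(y_n)-(\theta_n+\alpha_n)y_n,$$
$$\bar m(s_{n+1}-s_n)=-(\theta_n+\alpha_n)s_n+\delta\bar m\,|y_{n+1}-y_n|\,(1-s_n).\tag{16}$$

These points stay in $C$, since $0\le\varphi'(y)\le Ly/2$ on $[0,1]$ and $L/2<\bar m$. The vector $g_n=-\nabla f(x_n)-b_n$ satisfies $\|g_n-\bar md_n\|\le\delta\bar m\|d_n\|$. By Lemma 2.3, $\{x_n\}$ is an orbit.

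Suppose that $x_n\to0$. Summing (16) over $J_j$ gives
$$\ell_j:=\sum_{J_j}|y_{n+1}-y_n|\to0.$$
With $t_n=\varphi'(y_n)$, the recursion for $y_n$ then gives $\sum_{J_j}|\theta_n-t_n|\to0$.

Let $\nu(a)$ be the number of crossings of $a$ by $(t_n)_{n\in J_j}$, and let $Z$ be the open set $\{a:\nu(a)>2^j\}$. Since $y_n=\psi(t_n)$, we have $\int\nu\psi'\le\ell_j$. Also $2^j\psi'(a)\ge\#\{n\in J_j:\theta_n>a\}$ for almost every $a>0$. Writing $|\cdot|$ for Lebesgue measure, we obtain
$$\sum_{J_j}\big|Z\cap[0,\theta_n]\big|\le\int_Z2^j\psi'\le\ell_j.$$

The map $\Lambda(a)=|[0,a]\setminus Z|$ is nondecreasing and $1$-Lipschitz, and the least preimage of any positive level lies outside $Z$. Hence $(\Lambda(t_n))_{n\in J_j}$ has at most $2^j$ crossings. It follows that
$$\varepsilon\le\sum_{J_j}|\theta_n-\Lambda(t_n)|\le\ell_j+\sum_{J_j}|\theta_n-t_n|\to0,$$
a contradiction.

(4°) *Proof of* (b). By (2°) we may assume (C1) and (C2). Let $C$ be the unit disc in $\mathbb C$, let $f=0$, and let $Fx=e^{\mathrm i\phi}\cos\phi\cdot x$ with $\phi=\arcsin\rho$. Then $h=I-F$ is a $\rho$-contraction and $x^*=0$.

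If $\|x_n\|>\frac12$, take $D_n=mI$. Otherwise take $D_n^{-1}=\frac{\bar m}{mM}(I+\delta R_n)$, where the reflection $R_n$ carries the direction of $Fx_n$ to that of $-x_n$. This $D_n$ has eigenvalues $m$ and $M$, and
$$\langle D_n^{-1}Fx_n,x_n\rangle=-\kappa\|x_n\|^2,\qquad\kappa=\frac{\bar m}{mM}\cos\phi\,(\delta-\cos\phi)\ge0.$$

For a late nonzero start, the projection is inactive and $x_n\ne0$ for all $n$. If $x_n\to0$, then eventually
$$\|x_{n+1}\|\ge(1+\kappa\theta_n-\alpha_n/m)\|x_n\|.$$
This is impossible if $\alpha_n\equiv0$. If $\rho^2+\delta^2>1$, then $\kappa>0$ and the product of these factors tends to infinity by (C1) and (C2), so it is again impossible. □

**Corollary 3.1** *Let $\dim H<\infty$ and $\rho^2+\delta^2<1$, and assume* (C1)–(C3)*. Run* (3) *from $x_0\in C$ with a counter $k$, initially $1$. Whenever $\|x_{n+1}-x_0\|>k$, replace $x_{n+1}$ by $x_0$ and increase $k$ by one. Then there are finitely many restarts, and $x_n\to x^*$.*

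*Proof* It suffices to find one bounded set containing all orbits started at $x_0$ at sufficiently late indices. The restarts then stop, the remaining orbit is bounded, and step (1°) above applies.

Let $K$ be the constant of Proposition 3.4 for $c=\sigma/(4M)$. Let $V_1\ge1$ bound $V$ on the ball of radius $K\|x_0-x^*\|+1$ about $x^*$. Follow a late orbit up to and including its first exit, if any, from the bounded set $B_0=\{x\in C:V(x)\le V_1+1\}$. Since $m\|d_n\|\le\|\nabla f(x_n)+b_n\|$, all such pieces lie in one bounded set $B$.

Put $\varepsilon=1-e^{-\chi/(2\bar m)}$. There is $\varepsilon'>0$ such that Proposition 3.6 holds with error at most $\varepsilon$ for all pieces in $B$, over sufficiently late windows, on which $f\le\varepsilon'$. Indeed, otherwise the offending pieces would form a late family. By Proposition 3.1, $f_n\le\varepsilon'$ after a fixed number $n_1$ of steps.

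Among these $n_1$ steps, those with $\|b_n\|<\frac\sigma2\|d_n\|$ admit the functions (12). The others have total length tending to zero as the start becomes late; declare them free. Prepend a free step from $x^*$ to $x_0$. Proposition 3.4 then shows that $V\le V_1$ during the first $n_1$ steps.

Each subsequent window with $\sum_J\theta_n\ge\frac12$ preserves $V\le V_1$ at its endpoint, and $V\le V_1+\varepsilon$ inside any such window or a final shorter one. So the orbit never leaves $B_0$. □

**Example 3.1** Conditions (2) do not imply (C3). Let $\alpha_n=0$ and $a_j=1/(3j2^j)$. Let the $j$th block $J_j$ of weights consist of $j$ periods, each made of $2^j$ terms $a_j$ followed by $2^j$ terms $2a_j$. Each block has sum $1$ and contributes $O(2^{-j})$ to the variation, so (2) holds.

For almost every level in $(a_j,2a_j)$, a sequence with at most $N$ crossings stays on one side of that level throughout each of at least $j-N$ periods. Integrating over the levels gives
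$$E_N(J_j)\ge(j-N)2^ja_j\to\tfrac13.$$
By Theorem 3.1, these weights are not universal for any $M>m$.

### 3.3 Convergence of the scheme in Hilbert space

**Example 3.2** Finite dimension is needed in Theorem 3.1. Let $m<M$, $C=H=L^2(0,1)$, $h=0$ and $f(x)=\frac L4\int_0^1s\,x(s)^2ds$. Take $\alpha_n=0$ and $\theta_n=1/(n\log n)$ for $n\ge2$, so that (C1)–(C3) hold. With $b=L/(2\bar m)<1$ and $0<a<1$, put
$$x_n(s)=n^a(1-bs)^ns^{a-1/2}.$$

The substitution $s=t/n$ shows that $\|x_n\|$ has a finite positive limit and that
$$n\|bsx_n\|/\|x_n\|\to\tfrac12\sqrt{2a(2a+1)}>\sqrt{a/2}.$$
Also $\|d_n+bsx_n\|\le a\|x_n\|/n$. For $g_n=-\nabla f(x_n)-\theta_nx_n$ and large $n$, it follows that
$$\|g_n-\bar md_n\|\le(\bar ma+o(1))\frac{\|x_n\|}n,\qquad\|d_n\|\ge(\sqrt{a/2}-a)\frac{\|x_n\|}n.$$
If $a$ is small, Lemma 2.3 makes a tail of $\{x_n\}$ a bounded orbit. It does not converge in norm to $x^*=0$.

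The following sufficient condition needs neither finite dimension nor boundedness. Its case (ii) is a fixed-metric statement of known type (compare [4, 5]), included for comparison with (2).

**Theorem 3.2** *Let $H$ be any real Hilbert space. Let $0<\theta_n\to0$, $\sum\theta_n=\infty$ and $\alpha_n=o(\theta_n)$. Assume one of the following:*

(i) $\rho^2+\Big(\dfrac{M-m}{M+m-L}\Big)^2<1$ *and* $\limsup\Big(\dfrac1{\theta_{n+1}}-\dfrac1{\theta_n}\Big)<\dfrac2{M+m-L}$;

(ii) $m=M$.

*Then every orbit of* (3) *converges in norm to $x^*$.*

*Proof* Put $w_n=x_n-x^*$, $\pi_n=\pi(x_n)$ and $e_n=h(x_n)-h(x^*)-(\alpha_n/\theta_n)x_n$. Then
$$b_n=\theta_n(Fx^*+w_n-e_n),\qquad\|e_n\|\le(\rho+o(1))\|w_n\|+o(1).$$
Let $\Delta_n'=\langle\xi_n,d_n\rangle-\frac L2\|d_n\|^2\le\Delta_n$. By (4) at $z=x_n$ and $z=x^*$,
$$\Delta'_n\le f_n-f_{n+1},\qquad f_{n+1}+\Delta_n'+\langle\xi_n,w_n\rangle\le0.$$
For every $t\ge1$ we therefore have
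$$t\Delta_n'+\langle\xi_n,w_n\rangle\le(t-1)f_n-tf_{n+1}.\tag{17}$$

In case (i), put $\bar\sigma=\bar m-L/2$ and, for large $n$, take $t=\bar\sigma/\theta_n$. Let
$$v=td_n,\qquad g=(D_n-\tfrac L2I)d_n/\theta_n,\qquad U_n=\bar\sigma\pi_n+\tfrac{\bar m}2\|w_n\|^2.$$
The left side of (17) equals
$$U_{n+1}-U_n-\tfrac{\bar m}2\|d_n\|^2+\theta_n\big[\langle g-e_n,v+w_n\rangle+\|w_n\|^2+\pi_n\big].$$
We have $\|g-v\|\le\frac{M-m}{M+m-L}\|v\|$. By Lemma 2.4, the bracket is at least $c(\|v\|^2+\|w_n\|^2)+\pi_n-o(1)$ for some $c>0$. The term $c\theta_n\|v\|^2$ absorbs $\frac{\bar m}2\|d_n\|^2=O(\theta_n^2\|v\|^2)$.

For small $\kappa>0$ and large $n$, the condition on $\theta_n$ gives $t-1\le(1-\kappa\theta_n)\bar\sigma/\theta_{n-1}$. Hence $Z_n=U_n+\bar\sigma f_n/\theta_{n-1}$ satisfies
$$Z_{n+1}\le(1-\kappa\theta_n)Z_n-\theta_n\big(c_1\pi_n+c_2\|w_n\|^2-o(1)\big)\tag{18}$$
with constants $\kappa,c_1,c_2>0$.

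In case (ii), take $t=m/\sigma$. Then $t\Delta_n'\ge\frac m2\|d_n\|^2-O(\|b_n\|^2)$. So (17) gives (18) for $Z_n=\frac m2\|w_n\|^2+tf_n$.

In both cases the last parenthesis in (18) is bounded below. Hence $Z_n$ is bounded above, and the orbit is bounded. By Proposition 3.1, $f_n\to0$. All weak cluster points thus lie in $S$, and $\liminf\pi_n\ge0$. Lemma 2.5 gives $\limsup Z_n\le0$, and therefore $w_n\to0$. □

## 4 Application of the iterative method

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [18] asks for a point of $S=C\cap A^{-1}(Q)$. Scheme (3) gives the following scaled and regularized form of Byrne's CQ algorithm [19]:
$$x_{n+1}=P_C^{D_n}\Big[x_n-D_n^{-1}\big(A^*(I-P_Q)Ax_n+\alpha_nx_n+\theta_n(x_n-h(x_n))\big)\Big].\tag{19}$$

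**Theorem 4.1** *Assume that $S\neq\emptyset$, that $h:C\to H_1$ is a $\rho$-contraction, and that $\theta_n,\alpha_n\ge0$ tend to zero. Let $D_n$ be arbitrary self-adjoint operators with $mI\le D_n\le MI$, where $m>\|A\|^2/2$.*

(a) *If $\dim H_1<\infty$, $\rho^2+\delta^2<1$ and* (C1)–(C3) *hold, then* (19) *with the restart rule of Corollary 3.1 converges to $x^*=P_Sh(x^*)$. Restarts are unnecessary if $C$ is bounded.*

(b) *For any $H_1$,* (19) *converges in norm to $x^*$ under the hypotheses of Theorem 3.2 with $L=\|A\|^2$.*

*Proof* The function $f(x)=\frac12\|Ax-P_QAx\|^2$ is convex. Its gradient $A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz, and its set of minimizers over $C$ is $S$. Part (a) follows from Corollary 3.1 and step (1°) of the proof of Theorem 3.1, after slightly increasing $M$ if $m=M$. Part (b) follows from Theorem 3.2. □
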